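\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Trim}{\textsc{Trim}}
\newcommand{\para}[1]{\par\vspace{2mm}\noindent{\bf #1\ \ }}

\title{Tight Time-Round Tradeoffs for Parallel Best Arm Identification\\ in Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K\ge 2$ agents, each with its own reward distributions on $n$ arms, who have $R$ rounds of communication to find the arm with the best average mean. For inputs of instance complexity $H$, Karpov and Zhang proved that time $Hn^{\Omega(1/R)}/K$ is necessary and time $\tilde O(Hn^{1/R}/K)$ is sufficient. We determine the optimal time for success probability $0.99$ up to a universal constant factor. For all $R$ and $K$, and sufficiently large $n$ and $H$, it is
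\[
\Theta\left(\frac HK\left(\frac{n^{1/R}}{\min\{R,\ 1+(\ln n)/R\}}+\ln\ln n\right)\right).
\]
The lower bound allows the agents to be adaptive within a round, whereas the matching algorithm does not use this ability.
\end{abstract}

\section{Introduction}

When a learning task is spread over many agents, waiting for them to synchronize can cost more than collecting the data. The {\em collaborative learning} (CL) model \cite{HKK13,TZZ19} captures this by counting both the running time and the rounds of communication. Karpov and Zhang \cite{KZ24} used {\em best arm identification} (BAI) to show that more rounds are needed when the agents face different environments than when they face the same one. Their upper and lower bounds on the time differ by a constant factor in the exponent of $n$, and their lower bound covers only $O(\log n/\log\log n)$ rounds.

This paper gives the whole tradeoff, up to a constant factor in the time. We describe the problem and the model, state our results, and then discuss related work.

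\para{Best Arm Identification in Heterogeneous Environments.}
There are $n$ arms and $K$ agents. When agent $k$ pulls arm $i$, it receives an independent reward from an unknown distribution on $[0,1]$ with {\em local mean} $\mu_{i,k}$. The {\em global mean} of arm $i$ is $\mu_i=\frac1K\sum_k\mu_{i,k}$. The task is to find the arm $i_*$, assumed unique, with the largest global mean $\mu_*$. Writing $\Delta_i=\mu_*-\mu_i$, the {\em instance complexity} of an input $I$ is
\[
H(I)=\sum_{i\ne i_*}\Delta_i^{-2}.
\]
We call an algorithm {\em $H$-correct} if, on every input with $H(I)\le H$, all agents output $i_*$ with probability at least $0.99$.

\para{The Collaborative Learning Model.}
Each agent makes at most one pull per time step. Time is divided into $R$ rounds, and the length of a round is chosen when the round starts. During a round an agent sees only its own new rewards. After each round the agents may exchange arbitrary messages. An algorithm is {\em adaptive} if an agent's pulls may depend on its rewards in the current round, and {\em non-adaptive} otherwise. It has {\em time} $T$ if the round lengths sum to at most $T$ in every run. Algorithms may be randomized.

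Since we are after the exact exponent, the way rounds are counted matters. Our $R$ is the number of communication phases, as in the algorithm of \cite{KZ24}, which aggregates rewards after each of its $R$ rounds. The model definitions in \cite{TZZ19,KZ24} also count a last, {\em silent} round of pulls that is not followed by communication. Our lower bound grants such a round in addition to the $R$ others, and our algorithm does not use it. Both theorems below therefore also hold for $(R+1)$-round algorithms in that count.

\para{Our Results.}
Define
\begin{equation}\label{eq:rho}
\rho(n,R)=\frac{n^{1/R}}{\min\{R,\ 1+(\ln n)/R\}}+\ln\ln n .
\end{equation}
In the following, $c,C,n_0>0$ are universal constants.

\begin{theorem}[Main Theorem]\label{thm:lb}
Let $n\ge n_0$, $K\ge2$, $R\ge1$ and $H\ge Cn$. Every $H$-correct $R$-round $K$-agent algorithm has time
\[
T\ge c\,\rho(n,R)\,H/K .
\]
This holds even for adaptive algorithms with shared randomness and an additional silent round.
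\end{theorem}

The bound is attained.

\begin{theorem}\label{thm:ub}
Let $n\ge n_0$, $K\ge1$, $R\ge1$ and $H>0$. There is an $H$-correct non-adaptive $R$-round $K$-agent algorithm, using only private randomness, with time at most $C(\rho(n,R)H/K+n)$.
\end{theorem}

The additive $n$ is the time an agent needs to pull each arm once. For $K\ge 2$ and $H\ge\max\{C,K\}\,n$, the optimal time is thus $\Theta(\rho(n,R)H/K)$. The table compares the bounds on the overhead $KT/H$.\footnote{The earlier upper bound in the table is what follows from the error bound $2nR\exp(-KT/(2n^{1/R}RH))$ proved in \cite{KZ24}. The introduction of that paper states it without the factor $R\log(nR)$. By Theorem~\ref{thm:lb}, some extra factor is needed once $n^{1/R}=o(\ln\ln n)$.}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & lower bound & upper bound\\ \hline
\cite{KZ24} & $n^{1/(26R)}$, for $R\le\frac{\log n}{24\log\log n}$ & $O(n^{1/R}R\log(nR))$\\
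this paper & $\Omega(\rho(n,R))$, for all $R$ & $O(\rho(n,R))$
\end{tabular}
\end{center}

We point out three consequences.
\begin{enumerate}
\item Adaptivity within a round saves at most a constant factor in time, already for two agents.
\item The tradeoff has three regimes. The overhead is $\Theta(n^{1/R}/R)$ for $R\le\sqrt{\ln n}$. After that it is $\Theta(Rn^{1/R}/\ln n)$, until it levels off at $\Theta(\ln\ln n)$. In particular, $n^{1/R}$ itself is {\em not} the right order in general.
\item To get within a constant factor of the time possible with unlimited communication, $(1+o(1))\ln n/\ln\ln\ln n$ rounds are necessary and sufficient. Indeed, $R\ge \ln n/\ln\ln\ln n$ gives $\rho\le2\ln\ln n$. Conversely, $\rho=O(\ln\ln n)$ forces $(\ln n)/R\le(1+o(1))\ln\ln\ln n$.
\end{enumerate}
We have not optimized the constants, and we do not address the optimal dependence on a vanishing error probability.

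\subsection{Related Work}

The closest work is \cite{KZ24}; we know of no later improvement of its lower bound. The homogeneous CL model goes back to Hillel et al.\ \cite{HKK13}. Tao, Zhang and Zhou \cite{TZZ19} showed that its overhead is $K^{\Theta(1/R)}$ up to logarithmic factors, and proved a round lower bound in terms of $n$ for non-adaptive agents. We borrow their idea of drawing the arms independently from a distribution over geometrically spaced gaps. Other work in the CL model concerns the number of bits exchanged \cite{KZ23} and fixed-confidence identification with heterogeneous agents \cite{RVK22}.

Non-adaptive CL algorithms are essentially {\em batched} algorithms. Batched BAI has been studied in terms of the smallest gap \cite{AAAK17}, and in the fixed-confidence setting \cite{JYT24,JZZ25}, where the number of batches may depend on the gaps.

The term $\ln\ln n$ is already present for a single sequential agent. Extending a result of Farrell \cite{Far64}, Chen and Li \cite{CL15} proved an $\Omega(H\ln\ln n)$ lower bound in the fixed-confidence setting. Its instance-wise refinement, the gap-entropy conjecture, was recently settled \cite{AKL26,YZZ26}. Those lower bounds concern algorithms that are correct on all inputs, so Lemma~\ref{lem:loglog} adapts the argument of this line of work to $H$-correct algorithms. We claim no novelty for that lemma. The $\log n$ penalty of Carpentier and Locatelli \cite{CL16} concerns a different question, the error exponent when no bound on the complexity is given.

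\section{Technical Overview of the Main Result}

This section is informal. Write $\eta=n^{1/R}$, and consider two agents, Alice and Bob.

\para{Masking the Global Mean.}
The hard input of \cite{KZ24} hands alternate digits of each mean to Alice and Bob, and its round elimination argument uses up several digits per round. This loses a constant factor in the exponent. We instead use additive secret sharing: the local means of an arm are $u$ and $1-u-d$, where $u$ is random and $d/2$ is the gap. Even if Alice learns $u$ exactly, she can learn about a small $d$ only through the rewards that Bob has already sent. Her behavior in the next round is therefore about the same on the best arm as on an arm whose gap is too small to be seen in the communicated data.

\para{A Potential Instead of Round Elimination.}
We follow only the best arm. A potential $V_r$ records how many times it has been pulled in $r$ rounds, plus the squared deviations of the two agents' reward sums. It is scaled so that it must grow from $1$ to $n$. Including the deviations makes the likelihood ratio bound hold on every sample path, so that no union bound is needed. If a fraction $q(V_r)$ of the arms still resemble the best arm, then every further pull of the best arm must be paid for on all of them. The overhead is thus at least of order
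\[
\bE\sum_r (V_{r+1}-V_r)\,q(V_r).
\]
Spreading the instance complexity over the $R$ scales $\eta^j$ makes this $\Omega(\eta/R)$. Spreading it over the $\log_2 n$ scales $2^j$ makes it $\Omega(\eta/\ln\eta)$, by the AM-GM inequality.

\para{Matching the Bound.}
The algorithm multiplies the sample size by $\Theta(\eta)$ in each round. Three ingredients remove the logarithmic losses. First, the schedule gets a random offset, as in randomized online bidding \cite{CKNY08}. This produces the denominator in \eqref{eq:rho}. Second, an arm that looks moderately bad is slowed down and can catch up later. This turns $\ln\ln n$ from a factor into an additive term. Third, arms are compared with a reference value that is computed, in parallel, from a small random subset of the arms. This value may be far below $\mu_*$, but the truncated instance complexity measured from it is still $O(H)$.

\section{The Impossibility Result}\label{sec:lb}

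We prove Theorem~\ref{thm:lb} for two agents first, and derive the general case in Section~\ref{sec:generalK}. Throughout the paper $n$ is larger than a universal constant. Until Section~\ref{sec:generalK}, fix $H\ge10^7n$ and an $H$-correct two-agent algorithm with time $T$ that has $R$ rounds followed by a silent round $R+1$. We use the following notation.
\begin{itemize}
\item $\eta=n^{1/R}$ and $L=\lceil\log_2n\rceil$.
\item $h_0=H/(10^7n)\ge1$ is the unit in which we count pulls.
\item $\alpha=2T/(nh_0)=2\cdot10^7\,T/H$. Our goal is to show $\alpha=\Omega(\rho(n,R))$.
\item $d_x=1/(20\sqrt{xh_0})$ for $x\ge1$. Note that $d_x\le1/20$.
\item $\out$ is the arm that Alice outputs.
\end{itemize}
Let $\kl(u,v)$ be the KL divergence between Bernoulli distributions with means $u$ and $v$. We use the data processing inequality and the standard bounds
\begin{equation}\label{eq:kl}
2(u-v)^2\le\kl(u,v)\le\frac{(u-v)^2}{v(1-v)},\qquad \kl(u,v)\ge u\ln\frac1v-\ln2 .
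\end{equation}

\subsection{The Hard Input Distribution and Its Properties}

\para{Types.}
Define a distribution $\nu$ on $[1,\infty)$ by placing the following masses, which add up when locations coincide:
\begin{itemize}
\item mass $100/n$ at $n$;
\item mass $1/(L2^j)$ at $2^j$, for $j=1,\dots,L$;
\item if $R\le\ln n$, mass $1/(R\eta^j)$ at $\eta^j$, for $j=1,\dots,R-1$;
\item all remaining mass at $1$.
\end{itemize}
The first three items have total mass at most $100/n+1/L+1/e<1$. The mean of $\nu$ is at most $103$. Its tail $q(v)=\nu([v,\infty))$ satisfies
\begin{align}
q(v)&\ge\max\left\{\frac{100}n,\ \frac1{2Lv}\right\} &&\text{for } 1\le v\le n,\label{eq:q1}\\
q(v)&\ge\frac1{R\eta^r} &&\text{for } v\le\eta^r,\ r\in\{0,\dots,R-1\},\text{ if } R\le\ln n.\label{eq:q2}
\end{align}

\para{Arms.}
All rewards are Bernoulli. An arm is either a {\em top arm} or a {\em decoy} of some type $x\ge1$. Its local means $(\mu^A,\mu^B)$ are drawn as follows, independently of the other arms. The {\em masked} version is our main construction. The {\em plain} version is used only for the $\ln\ln n$ term.
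\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & top arm & decoy of type $x$\\ \hline
masked & $(u,1-u)$, $u$ uniform on $[0.4,0.6]$ & $(u,1-u-d_x)$, $u$ uniform on $[0.3,0.6]$\\
plain & $(\frac12,\frac12)$ & $(\frac12-d_x,\frac12-d_x)$
\end{tabular}
\end{center}

In either version, choose a {\em marked} index $m\in\{1,\dots,n\}$ uniformly, and let the other arms be decoys with independent types drawn from $\nu$. Let $\PP$ be the joint law of $m$, the input and the run when arm $m$ is a top arm. Let $\QQ_x$ be this law when arm $m$ is a decoy of type $x$, and let $\QQ=\sum_x\nu(x)\QQ_x$.

\begin{lemma}\label{lem:basic}
In either version, the coins of the algorithm can be fixed so that
\[
\PP[\out=m]\ge0.9,\qquad \QQ[\out=m]\le1/n,\qquad \bE_\QQ[N]\le\alpha h_0,
\]
where $N$ is the total number of pulls of arm $m$.
\end{lemma}

\begin{proof}
Under $\PP$, arm $m$ is the unique best arm and a decoy of type $x$ has gap at least $d_x/2$. So $\bE_\PP[H(I)]\le1600\cdot103\,nh_0\le0.02H$. By Markov's inequality and $H$-correctness, $\PP[\out=m]\ge0.97$. Fix coins for which this probability is at least $0.9$. Under $\QQ$, all $n$ arms are i.i.d.\ whatever the value of $m$, so $m$ is independent of the run. The other two claims follow, as there are at most $2T$ pulls.
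\end{proof}

From now on the algorithm is deterministic. We may assume that every communication phase reveals all pulls and rewards so far to both agents.

\subsection{The Potential of the Best Arm}\label{sec:potential}

In this subsection we use the masked version. For $0\le r\le R$, let $N_r$ be the number of pulls of arm $m$, by both agents, in the first $r$ rounds. Let $S_r^A$ be the sum of $y-\mu_m^A$ over the rewards $y$ that Alice gets from arm $m$ in these rounds, and define $S_r^B$ in the same way for Bob. Under $\PP$, define
\[
V_r=1+\frac{N_r+(S_r^A)^2+(S_r^B)^2}{h_0}.
\]
Then $V_0=1$ and $V_r\ge1$. An agent's {\em view of round $r+1$} consists of all pulls and rewards of both agents in the first $r$ rounds, together with its own pulls and rewards in round $r+1$.

The next lemma is the key step. It places no limit on the number of pulls that the agent makes on arm $m$ in round $r+1$.

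\begin{lemma}\label{lem:transfer}
Let $0\le r\le R$, and let $Y\ge0$ be a function of $m$ and of one agent's view of round $r+1$. Then
\[
\bE_\QQ[Y]\ge\tfrac12\,\bE_\PP[Y\,q(V_r)].
\]
\end{lemma}

\begin{proof}
It is enough to show, for each $x\ge1$, that
\begin{equation}\label{eq:transfer}
\bE_{\QQ_x}[Y]\ge\tfrac12\,\bE_\PP[Y\,\one\{V_r\le x\}],
\end{equation}
because averaging over $x\sim\nu$ then gives the lemma. Write $d=d_x$. Condition on $m$ and on the local means of the other arms, which have the same law under $\PP$ and $\QQ_x$.

Suppose the agent is Alice. Let $f(w\mid a,b)$ be the probability that her view is $w$ when arm $m$ has local means $(a,b)$. For a view consistent with the algorithm, this is the product of the Bernoulli probabilities of the rewards in $w$. It depends on $b$ only through Bob's rewards $y_1,\dots,y_k$ from arm $m$ in the first $r$ rounds, where $k\le N_r$. Hence, for $a\in[0.4,0.6]$ and $b=1-a$,
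\[
\frac{f(w\mid a,b-d)}{f(w\mid a,b)}=\prod_{j=1}^k(1+z_j),\qquad z_j=-\frac{d\,(y_j-b)}{b(1-b)} .
\]
We have $|z_j|\le2.5d\le1/8$, so $\ln(1+z_j)\ge z_j-z_j^2$. Let $V_r(w,a)$ be the value of the potential for the view $w$ and local means $(a,1-a)$. If $V_r(w,a)\le x$, then $d|S_r^B|\le1/20$ and $d^2k\le1/400$. In this case the logarithm of the ratio is at least
\[
-\frac{d|S_r^B|}{0.24}-6.25\,d^2k\ge-0.23>\ln\frac34 .
\]
On $[0.4,0.6]$, the density of $\mu_m^A$ is $10/3$ under $\QQ_x$ and $5$ under $\PP$. Therefore
\begin{align*}
\bE_{\QQ_x}[Y]&\ge\int_{0.4}^{0.6}\frac{10}3\sum_wY(w)\,f(w\mid a,1-a-d)\,\mathrm{d}a\\
&\ge\frac23\cdot\frac34\int_{0.4}^{0.6}5\sum_wY(w)\,\one\{V_r(w,a)\le x\}\,f(w\mid a,1-a)\,\mathrm{d}a,
\end{align*}
which is \eqref{eq:transfer}.

Now suppose the agent is Bob. Under $\QQ_x$, the mean $\mu_m^B$ is uniform on $[0.4-d,0.7-d]\supseteq[0.4,0.6]$, and $\mu_m^A=1-\mu_m^B-d$. Under $\PP$ it is uniform on $[0.4,0.6]$, and $\mu_m^A=1-\mu_m^B$. The same calculation applies with the agents exchanged.
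\end{proof}

We draw two conclusions: the potential must become large, and its growth is limited by the time budget.

\begin{lemma}\label{lem:large}
$\PP[V_R>n]\ge1/2$.
\end{lemma}

\begin{proof}
Alice's output is a function of her view of the silent round $R+1$. Apply Lemma~\ref{lem:transfer} with $r=R$ and $Y=\one\{\out=m\}$. By Lemma~\ref{lem:basic} and \eqref{eq:q1},
\[
\frac1n\ge\frac12\cdot\frac{100}n\cdot\PP[\out=m,\ V_R\le n].
\]
So $\PP[V_R>n]\ge0.9-0.02$.
\end{proof}

Let $\mathcal F_r$ be generated by $m$, all local means, and the first $r$ rounds. For $0\le r<R$, put
\[
G_r=\bE_\PP[V_{r+1}-V_r\mid\mathcal F_r].
\]

\begin{lemma}\label{lem:drift}
We have $G_r\ge0$ and $\sum_{r=0}^{R-1}\bE_\PP[G_r\,q(V_r)]\le\frac52\alpha$.
\end{lemma}

\begin{proof}
Given $\mathcal F_r$, each of $S^A$ and $S^B$ evolves during round $r+1$ as a martingale with at most $T$ steps. A step has conditional variance at most $1/4$ if the agent pulls arm $m$, and is zero otherwise. So the conditional expected increase of $(S^A)^2+(S^B)^2$ lies between $0$ and $\frac14\bE_\PP[N_{r+1}-N_r\mid\mathcal F_r]$. This gives
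\[
0\le G_r\le\frac5{4h_0}\,\bE_\PP[N_{r+1}-N_r\mid\mathcal F_r].
\]
Apply Lemma~\ref{lem:transfer} to the number of pulls of arm $m$ in round $r+1$, once for each agent, and add the results. We get
\[
\bE_\PP[(N_{r+1}-N_r)\,q(V_r)]\le2\,\bE_\QQ[N_{r+1}-N_r].
\]
As $V_r$ is $\mathcal F_r$-measurable, the sum in the lemma is at most $\frac5{2h_0}\bE_\QQ[N_R]$. By Lemma~\ref{lem:basic}, this is at most $\frac52\alpha$.
\end{proof}

\subsection{The Lower Bound for $K=2$}

\begin{theorem}\label{thm:two}
For every $R\ge1$, we have $\rho(n,R)\le22\alpha$.
\end{theorem}

We prove one lemma for each regime of the tradeoff. The first two use the masked version.

\begin{lemma}\label{lem:few}
If $R\le\ln n$, then $\eta/R\le2+5\alpha$.
\end{lemma}

\begin{proof}
Since $V_0=1$, the event $V_R>n=\eta^R$ implies that $V_r\le\eta^r$ and $V_{r+1}>\eta^{r+1}$ for some $r<R$. By \eqref{eq:q2}, we have $\one\{V_r\le\eta^r\}\le R\eta^rq(V_r)$. Markov's inequality and $G_r\ge0$ give
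\[
\PP[V_r\le\eta^r,\ V_{r+1}>\eta^{r+1}]
\le\frac{\bE_\PP[(V_r+G_r)\one\{V_r\le\eta^r\}]}{\eta^{r+1}}
\le\frac1\eta+\frac R\eta\,\bE_\PP[G_r\,q(V_r)].
\]
Summing over $r$ and using Lemmas~\ref{lem:large} and~\ref{lem:drift}, we get $\frac12\le\frac R\eta(1+\frac52\alpha)$.
\end{proof}

\begin{lemma}\label{lem:many}
If $R\le\ln n$, then $\eta/(1+\ln\eta)\le2+20\alpha$.
\end{lemma}

\begin{proof}
Let $\Phi=\sum_{r=0}^{R-1}\one\{V_r\le n\}\,V_{r+1}/V_r$. Suppose $V_R>n$, and let $\sigma\le R$ be the first index with $V_\sigma>n$. By the AM-GM inequality,
\[
\Phi\ge\sum_{r<\sigma}\frac{V_{r+1}}{V_r}\ge\sigma n^{1/\sigma}\ge R\eta,
\]
where the last step holds because $s\mapsto sn^{1/s}$ is decreasing on $(0,\ln n]$. So $\bE_\PP[\Phi]\ge R\eta/2$ by Lemma~\ref{lem:large}. On the other hand, \eqref{eq:q1} and Lemma~\ref{lem:drift} give
\[
\bE_\PP[\Phi]\le R+\sum_{r=0}^{R-1}\bE_\PP\left[\one\{V_r\le n\}\frac{G_r}{V_r}\right]\le R+5L\alpha .
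\]
Since $L\le2\ln n=2R\ln\eta$, we conclude that $\eta\le2+20\alpha\ln\eta$.
\end{proof}

The third lemma follows the approach of \cite{CL15}; see also \cite{AKL26}.

\begin{lemma}\label{lem:loglog}
For every $R$, we have $\alpha\ge\ln\ln n$.
\end{lemma}

\begin{proof}
We use the plain version. Order all pulls by time, with Alice first within a time step. Draw a tape of rewards for each arm in advance, and let the $j$-th pull of an arm return the $j$-th entry of its tape. Suppose that $E$ is an event determined by $m$ and the run, and that $E$ implies $N\le t$. Then $E$ is determined by $m$, the tapes of the other arms, and the first $\lfloor t\rfloor$ entries of the tape of arm $m$. By data processing and \eqref{eq:kl},
\begin{equation}\label{eq:tape}
\kl(\QQ_x[E],\PP[E])\le4d_x^2\,t=\frac t{100\,xh_0}.
\end{equation}
For $t=xh_0$, this gives $|\QQ_x[E]-\PP[E]|\le0.08$.

Since $\nu(n)\ge100/n$, Lemma~\ref{lem:basic} gives $\QQ_n[\out=m]\le0.01$. Hence $\PP[\out=m,\ N\le nh_0]\le0.09$, and so $\PP[N\le nh_0]\le0.19$. It follows that
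\begin{equation}\label{eq:notfew}
\QQ_x[N\le xh_0]\le0.27\qquad\text{for all }1\le x\le n .
\end{equation}

Let $a=\ln\ln n$, and suppose that $\alpha<a$. By Lemma~\ref{lem:basic},
\[
\sum_{j=1}^L\frac{\bE_{\QQ_{2^j}}[N]}{L2^j}\le ah_0 .
\]
So at least $L/2-1$ indices $j\le L-1$ satisfy $\bE_{\QQ_{2^j}}[N]\le2a2^jh_0$. For each such $j$, let
\[
E_j=\{2^jh_0<N\le10a\,2^jh_0\}.
\]
By \eqref{eq:notfew} and Markov's inequality, $\QQ_{2^j}[E_j]\ge1-0.27-0.2>1/2$. Now \eqref{eq:tape} and \eqref{eq:kl} give $\frac12\ln(1/\PP[E_j])-\ln2\le a/10$, that is, $\PP[E_j]\ge\frac14e^{-a/5}$. Any value of $N$ belongs to at most $1+\log_2(10a)$ of the events $E_j$. Therefore
\[
\frac{L/2-1}{4(\ln n)^{1/5}}\le1+\log_2(10\ln\ln n),
\]
which is false for large $n$.
\end{proof}

\para{Putting Things Together (Proof of Theorem~\ref{thm:two}).}
The first term of \eqref{eq:rho} equals $\max\{\eta/R,\ \eta/(1+\ln\eta)\}$. If $R\le\ln n$, it is at most $2+20\alpha$ by Lemmas~\ref{lem:few} and~\ref{lem:many}. If $R>\ln n$, it is at most $e$. With Lemma~\ref{lem:loglog}, we get $\rho(n,R)\le e+21\alpha\le22\alpha$. \qed

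\subsection{General $K$}\label{sec:generalK}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We use the simulation from \cite{KZ24}, with one extra agent when $K$ is odd. Let $k=\lfloor K/2\rfloor$. Given a two-agent input, give Alice's distributions to $k$ agents and Bob's distributions to $k$ other agents. If an agent remains, all its rewards equal $1/2$. Every gap is multiplied by $2k/K\ge2/3$, so the instance complexity grows by a factor of at most $9/4$.

Alice and Bob can simulate their groups round by round, and Alice can simulate the remaining agent without making pulls. An $H$-correct $K$-agent algorithm with time $T$ thus yields a $(4H/9)$-correct two-agent algorithm with the same number of rounds and time at most $KT/2$. If $H\ge3\cdot10^7n$, Theorem~\ref{thm:two} applies to it and gives $KT=\Omega(\rho(n,R)H)$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm:ub}. Fix an input with $H(I)\le H$. We may assume $R\le\ln n$, since otherwise we can use $\lfloor\ln n\rfloor$ rounds and $\rho(n,\lfloor\ln n\rfloor)=O(\ln\ln n)$. Write $\rho=\rho(n,R)$ and $z_+=\max\{z,0\}$.

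\para{Estimates.}
To take an {\em estimate of size $t$} of arm $i$, every agent pulls the arm $\lceil t/K\rceil$ times. In the next communication phase, the agents compute the average $\hat\mu_i$ of these fresh rewards. Its expectation is $\mu_i$. Put $\xi=\sqrt t\,|\hat\mu_i-\mu_i|$. Hoeffding's inequality gives, conditionally on the past,
\begin{equation}\label{eq:hoeff}
\Pr[\xi\ge z]\le2e^{-2z^2},\qquad\text{and hence}\qquad \bE[\xi^4]\le\int_0^\infty8z^3e^{-2z^2}\,\mathrm{d}z=1 .
\end{equation}
The {\em cost} of a collection of estimates is the sum of their sizes. Clearly
\begin{equation}\label{eq:time}
\text{time}\le\text{cost}/K+\text{number of estimates}.
\end{equation}

\para{Trimming.}
The one-round procedure $\Trim(k)$ takes an estimate of size $2000H/k$ of each remaining arm. It keeps the $k$ arms with the highest estimates, or all arms if there are fewer. This is the elimination step of \cite{KKS13,KZ24}.

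\begin{lemma}\label{lem:trim}
Let $k_1,k_2,\dots$ be positive integers with $k_{j+1}\le k_j/2$. If $\Trim(k_1),\Trim(k_2),\dots$ are applied in turn to a set containing $i_*$, then $i_*$ is removed with probability at most $0.001$.
\end{lemma}

\begin{proof}
Let $s_j=2000H/k_j$. If step $j$ removes $i_*$, then at least $k_j$ other arms have an estimate at least as high. By Hoeffding's inequality, arm $i$ does so with probability at most $e^{-s_j\Delta_i^2}$. By Markov's inequality, the probability that $i_*$ is ever removed is at most
\[
\frac1{2000H}\sum_{i\ne i_*}\sum_js_je^{-s_j\Delta_i^2}.
\]
We have $s_je^{-s_j\Delta^2}\le2\int_{s_j/2}^{s_j}e^{-s\Delta^2}\,\mathrm{d}s$, and these intervals do not overlap. So the inner sum is at most $2/\Delta_i^2$.
\end{proof}

For $R=1$ we run $\Trim(1)$. For $R=2$ we run $\Trim(\lceil\sqrt n\rceil)$ and then $\Trim(1)$. Both have cost $O(n^{1/R}H)=O(\rho H)$ and use at most $2n$ estimates. This proves Theorem~\ref{thm:ub} for $R\le2$, so assume $3\le R\le\ln n$.

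\para{Parameters.}
Recall that $\eta=n^{1/R}$. Set
\begin{gather*}
D=\min\{R,1+\ln\eta\},\qquad \Lambda=\ln\ln n,\qquad \beta=e^{14}\eta,\qquad n_1=\lceil n/\rho\rceil,\qquad \tau=H/n_1,\\
p=1/\ln^2n,\qquad W=1000pH,\qquad M=\min\{1,\rho p\}\,H,\qquad \epsilon_r=(\tau\beta^r)^{-1/2}.
\end{gather*}
Then $\rho=\eta/D+\Lambda$, $\ 1\le D\le\ln\beta$, and $\sqrt n\le n_1\le2n/\rho\le2R\eta^{R-1}$.

The algorithm has three stages, of $1$, $R_2$ and $R_3$ rounds. We take $R_3=1$ if $\rho\ge\ln^2n$, and $R_3=\lceil4\ln\ln n\rceil$ otherwise. We take $R_2=R-1-R_3$.

If $\rho<\ln^2n$, then $\eta\le\ln^3n$ and so $R\ge\ln n/(3\ln\ln n)$. Thus in both cases $R_3\le R/3$ and $\eta^{R_3-1}\le e^R$. In particular $R_2\ge1$. Using $e^{4R}\ge10^4$, $e^R\ge2R$ and $D\le R$, we get
\begin{equation}\label{eq:reach}
\beta^{R_2+1}\ge e^{7R}\eta^{R-R_3}\ge e^{6R}\eta^{R-1}\ge10^4e^Dn_1 .
\end{equation}

\para{Algorithm 1.}

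\noindent\rule{\textwidth}{0.4pt}
\begin{description}
\item[Stage 1.] Run $\Trim(n_1)$, and let $I_1$ be the set of remaining arms. In the communication phase, agent~1 also draws and announces coins that determine two independent objects: a set $J\subseteq I_1$ containing each arm independently with probability $p$, and an offset $U$ uniform on $[0,D]$. Put $t_r=\tau\beta^re^{-U}$.

\item[Stage 2.] Run the following two procedures side by side, with separate estimates, in rounds numbered $r=1,\dots,R_2$.

{\em Scout.} Initially every $i\in J$ is active and has $\ell_i=0$. In round $r$:
\begin{enumerate}
\item Take an estimate $\hat\mu_i$ of size $\epsilon_r^{-2}\ln n$ of each active arm, and set $\ell_i\gets\max\{\ell_i,\hat\mu_i-\epsilon_r\}$.
\item Let $\theta_r$ be the unique number above $\max_{i\in J}\ell_i$ with $\sum_{i\in J}(\theta_r-\ell_i)^{-2}=W$.
\item Deactivate all arms with $\theta_r-\ell_i\ge4\epsilon_r$.
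\end{enumerate}

{\em Filter.} Each arm $i\in I_1$ has its own sequence of sizes, starting with $N_1=t_1$. The arm is {\em accepted} as soon as one of its sizes, including $N_1$, is at least $M$. In round $r$, for each arm that is not yet accepted or rejected:
\begin{enumerate}
\item Take an estimate $\hat\mu_i$ of size $N_r$, and let $Z_r=\sqrt{N_r}\,(\theta_r-\hat\mu_i)_+$.
\item If $Z_r^2>\Lambda$, {\em reject} the arm. Otherwise set
\begin{equation}\label{eq:update}
N_{r+1}=\max\bigl\{2N_r,\ \min\{t_{r+1},Y_r\}\bigr\},\qquad\text{where } Y_r=\frac{34\beta N_r}{1+Z_r^4}.
\end{equation}
\end{enumerate}

\item[Stage 3.] Let $I_2$ be the set of accepted arms. Starting from $I_2$, run $\Trim(2^j)$ for $j=R_3-1,\dots,0$, and output the remaining arm.
\end{description}
\noindent\rule{\textwidth}{0.4pt}

\medskip
If $J$ or $I_2$ is empty, or if the next round would exceed the time bound of Theorem~\ref{thm:ub}, the agents stop and output arm $1$. All pulls of a round are known at its start, so the algorithm is non-adaptive. The number $\theta_r$ is a soft maximum, of the same form as the normalizer of the Tsallis-INF algorithm \cite{ZS21}.

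We analyze the algorithm without the time limit, and show at the end that the limit is rarely reached. Until then, condition on a set $I_1$ that contains $i_*$.

\para{Analysis of the Scout.}
For a set $A$ of arms, define the truncated complexity
\[
g_A(x)=\sum_{i\in A}\min\{pH,\ (x-\mu_i)_+^{-2}\},
\]
where $0^{-2}=\infty$. The function $g_{I_1}$ is continuous and non-increasing, and goes from $n_1pH>8000H$ to $0$. So we can fix a number $\theta$ with
\begin{equation}\label{eq:theta}
g_{I_1}(\theta)=8000H .
\end{equation}

\begin{lemma}\label{lem:scout}
With probability at least $0.997$, the set $J$ is nonempty, the scout has cost $O(\rho H)$, and
\begin{equation}\label{eq:ref}
\theta_1\le\dots\le\theta_{R_2}\le\mu_*,\qquad \theta_r\ge\theta-2\epsilon_r\quad\text{for all }r .
\end{equation}
\end{lemma}

\begin{proof}
Consider the following events.
\begin{enumerate}
\item[(a)] $i_*\notin J$, $\ \sum_{i\in J\setminus\{i_*\}}\Delta_i^{-2}\le W$, and $|J|\le1000pn_1$.
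\item[(b)] $g_J(\theta)>4W$. In particular, $J\neq\emptyset$.
\item[(c)] For every $r$, each scout estimate in round $r$ has error at most $\epsilon_r$.
\end{enumerate}
By Markov's inequality, (a) fails with probability at most $p+0.002$. The variable $g_J(\theta)$ is a sum of independent terms in $[0,pH]$ and has mean $8W$. Its variance is therefore at most $8WpH=8W^2/1000$, and by Chebyshev's inequality (b) fails with probability at most $0.0005$. By \eqref{eq:hoeff}, (c) fails with probability at most $nR\cdot2n^{-2}$. The total is below $0.003$. Assume that all three events hold.

The values $\ell_i$ never decrease, so neither does $\theta_r$. By (c) we always have $\ell_i\le\mu_i$. So by (a), $\mu_*>\max_{i\in J}\ell_i$ and $\sum_{i\in J}(\mu_*-\ell_i)^{-2}\le W$. This shows $\theta_r\le\mu_*$.

For the lower bound on $\theta_r$, consider the values $\ell_i$ after round $r$. If arm $i$ was estimated in this round, then $\mu_i-\ell_i\le2\epsilon_r$. If it was deactivated in a round $s<r$, then
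\[
\mu_i-\ell_i\le2\epsilon_s\le(\theta_s-\ell_i)/2\le(\theta_r-\ell_i)/2 .
\]
In both cases $\theta_r+2\epsilon_r-\mu_i\ge(\theta_r-\ell_i)/2>0$. Hence $g_J(\theta_r+2\epsilon_r)\le4W<g_J(\theta)$, which implies $\theta_r+2\epsilon_r>\theta$.

By (a), the first round costs at most $1000pn_1\tau\beta\ln n=W\beta\ln n$. An arm that is still active after round $r$ contributes more than $(4\epsilon_r)^{-2}$ to a sum that equals $W$. So there are at most $16W\epsilon_r^2$ such arms, and round $r+1$ costs at most $16W\beta\ln n$. The total cost is $O(H\eta R/\ln n)$. This is $O(\rho H)$, because $D\le2(\ln n)/R$.
\end{proof}

\para{Analysis of the Filter.}
The scout does not depend on $U$ or on the filter's rewards. We may therefore condition on an entire run of the scout that satisfies Lemma~\ref{lem:scout}, and treat the $\theta_r$ as constants.

Fix an arm $i\in I_1$. For the analysis only, continue its estimates and the recursion \eqref{eq:update} through round $R_2$, even after it is accepted or rejected. By induction,
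\[
\tau\le N_r\le t_r\le\epsilon_r^{-2},\qquad N_{r+1}\ge2N_r .
\]
Let $\gamma_r=(\theta_r-\mu_i)_+$, which is non-decreasing in $r$. Let $\xi_r$ be the normalized error of the arm's $r$-th estimate, as in \eqref{eq:hoeff}. Then
\begin{equation}\label{eq:Z}
|Z_r-\sqrt{N_r}\,\gamma_r|\le\xi_r .
\end{equation}
Let $s$ be the first $r\le R_2$ with $t_r\gamma_r^2\ge1$, and let $s=R_2+1$ if there is none. Note that $s$ is determined by $U$. Up to round $s$, the arm keeps pace with the schedule.

\begin{lemma}\label{lem:lag}
$\bE[t_s/N_s\mid U]\le2$.
\end{lemma}

\begin{proof}
Fix $U$ and let $\lambda_r=t_r/N_r$. Then $\lambda_1=1$, and \eqref{eq:update} gives
\[
\lambda_{r+1}\le1+t_{r+1}/Y_r=1+\lambda_r(1+Z_r^4)/34 .
\]
For $r<s$, we have $Z_r\le1+\xi_r$ by \eqref{eq:Z}. By \eqref{eq:hoeff} and Minkowski's inequality, the expectation of $Z_r^4$ given the past is then at most $16$. So $\bE[\lambda_{r+1}]\le1+\bE[\lambda_r]/2$, and the lemma follows by induction.
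\end{proof}

\begin{lemma}\label{lem:best}
The best arm is accepted with probability at least $0.999$.
\end{lemma}

\begin{proof}
For $i=i_*$, all $\gamma_r$ are $0$ by \eqref{eq:ref}. So $s=R_2+1$ and $Z_r\le\xi_r$. By \eqref{eq:hoeff}, some $Z_r^2$ exceeds $\Lambda$ with probability at most $2Re^{-2\Lambda}\le2/\ln n$. By \eqref{eq:reach}, $t_s\ge10^4H\ge10^4M$. Lemma~\ref{lem:lag} and Markov's inequality then give $\Pr[N_s<M]\le2\cdot10^{-4}$. If neither event occurs, the arm is accepted.
\end{proof}

Let $N^*$ be the last size that the actual algorithm assigns to the arm. The sizes at least double, and only sizes below $M$ are used for estimates. So the filter spends at most $2\min\{N^*,M\}$ on the arm, and accepts it only if $N^*\ge M$.

\begin{lemma}\label{lem:cost}
If $\mu_i<\theta$ and $h=(\theta-\mu_i)^{-2}$, then $\bE[N^*]=O(\rho(\tau+h))$.
\end{lemma}

\begin{proof}
Either $N^*=N_r\le t_s$ for some $r\le s$, or $N^*=N_{r+1}\le\max\{2N_r,Y_r\}$ for some $r\ge s$ with $Z_r^2\le\Lambda$. Hence
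\begin{equation}\label{eq:three}
N^*\le t_s+\sum_{r=s}^{R_2}Y_r+2\sum_{r=1}^{R_2}N_r\one\{Z_r^2\le\Lambda\}.
\end{equation}
By \eqref{eq:ref} and $\epsilon_r\le t_r^{-1/2}$, we have
\begin{equation}\label{eq:gamma}
\gamma_r\ge h^{-1/2}-2t_r^{-1/2}.
\end{equation}
Let $\phi(t)=\min\{t,h^2/t\}$ and $\Psi=\sum_{r=1}^{R_2}\phi(t_r)$. Each $\ln t_r$ is uniform on an interval of length $D$. These intervals do not overlap, because $D\le\ln\beta$. Therefore
\begin{equation}\label{eq:offset}
\bE[\Psi]\le\frac1D\int_0^\infty\phi(t)\,\frac{\mathrm{d}t}t=\frac{2h}D,\qquad\text{and also}\qquad \bE[t_1]\le\frac{\tau\beta}D .
\end{equation}
We now bound the three terms of \eqref{eq:three} for a fixed $U$.

{\em The first term.} If $s\ge2$, then $\gamma_{s-1}<t_{s-1}^{-1/2}$, so \eqref{eq:gamma} gives $t_{s-1}<9h$. It follows that $t_s=\beta t_{s-1}\le81\beta\phi(t_{s-1})$. In all cases, $t_s\le t_1+81\beta\Psi$.

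{\em The second term.} The sum is empty unless $s\le R_2$. Let $r\ge s$ and $y=\sqrt{N_r}\gamma_r>0$. By \eqref{eq:Z}, we have $Z_r\ge y/2$ unless $\xi_r>y/2$. By \eqref{eq:hoeff}, the latter has conditional probability at most $16/y^4$. So the expectation of $1/(1+Z_r^4)$ given the past is at most $32/y^4$. Using $\gamma_r\ge\gamma_s$, the doubling of the sizes, and Lemma~\ref{lem:lag}, we get
\[
\bE\left[\sum_{r=s}^{R_2}Y_r\ \Big|\ U\right]\le\frac{34\cdot32\,\beta}{\gamma_s^4}\,\bE\left[\frac2{N_s}\ \Big|\ U\right]=O\left(\frac\beta{t_s\gamma_s^4}\right).
\]
By the definition of $s$ we have $\gamma_s\ge t_s^{-1/2}$, and then \eqref{eq:gamma} gives $3\gamma_s\ge h^{-1/2}$. These two bounds imply $1/(t_s\gamma_s^4)\le81\phi(t_s)$. So the second term has conditional expectation $O(\beta\Psi)$.

{\em The third term.} By \eqref{eq:Z}, \eqref{eq:gamma} and $N_r\le t_r$, we have $Z_r\ge\sqrt{N_r/h}-2-\xi_r$. Suppose $N_r\ge36\Lambda h$. Then $Z_r^2\le\Lambda$ forces $\xi_r\ge\frac12\sqrt{N_r/h}$, which has conditional probability at most $16h^2/N_r^2$. So the expectation of $\sum_rN_r\one\{Z_r^2\le\Lambda\}$ is at most that of
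\[
\sum_{r:\,N_r<36\Lambda h}N_r+\sum_{r:\,N_r\ge36\Lambda h}\frac{16h^2}{N_r}.
\]
As the sizes at least double, this is always at most $73\Lambda h$.

Averaging over $U$ with \eqref{eq:offset} gives $\bE[N^*]=O((\tau+h)\beta/D+\Lambda h)=O(\rho(\tau+h))$.
\end{proof}

\para{Putting Things Together (Proof of Theorem~\ref{thm:ub}).}
Call an arm $i\in I_1$ {\em light} if $h_i=(\theta-\mu_i)_+^{-2}\le pH$, and {\em heavy} otherwise. By \eqref{eq:theta}, the values $h_i$ of the light arms sum to at most $8000H$, and there are at most $8000/p$ heavy arms. Since $n_1\tau=H$, Lemma~\ref{lem:cost} shows that the values $\bE[N^*]$ of the light arms sum to $O(\rho H)$. Hence
\begin{align*}
\bE[\text{cost of the filter}]&\le O(\rho H)+2M\cdot8000/p=O(\rho H),\\
\bE[|I_2|]&\le O(\rho H)/M+8000/p=O(\rho+\ln^2n).
\end{align*}
With probability at least $0.998$, neither quantity exceeds $1000$ times its bound.

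In that case Stage 3 also costs $O(\rho H)$. If $\rho\ge\ln^2n$, its only round costs $2000H|I_2|=O(\rho H)$. Otherwise $|I_2|=O(\ln^2n)$, which is at most $2^{R_3}$ for large $n$. Each of the $R_3=O(\Lambda)$ rounds then costs at most $4000H$. Stage 1 always costs $2000Hn/n_1\le2000\rho H$.

We add up the failure probabilities: $0.001$ for Stage 1 (Lemma~\ref{lem:trim}), $0.003$ for the scout (Lemma~\ref{lem:scout}), $0.001$ for accepting $i_*$ (Lemma~\ref{lem:best}), $0.002$ for the two bounds above, and $0.001$ for Stage 3 (Lemma~\ref{lem:trim}). So with probability at least $0.992$, the algorithm outputs $i_*$ at total cost $O(\rho H)$.

Every estimate has size at least $\tau$; in Stage 3 this holds because $2^{R_3-1}\le n_1$. The number of estimates is therefore $O(\rho H/\tau)=O(\rho n_1)=O(n)$. By \eqref{eq:time}, the time is $O(\rho H/K+n)$. For a large enough $C$, the time limit is not reached on this event. \qed

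\begin{remark}
Algorithm 1 can be run with a time horizon $T\ge2Cn$ as its input in place of $H$, by setting $H=KT/(2C\rho)$. It then succeeds with probability at least $0.99$ on every input $I$ with $T\ge2C\rho H(I)/K$.
\end{remark}

\begin{remark}
For $H\ge Cn$, our theorems also show that a single agent needs a budget of $\Theta(\rho(n,R)H)$ pulls for $H$-correct BAI in $R$ batches. The upper bound is Theorem~\ref{thm:ub} with $K=1$. For the lower bound, two heterogeneous agents can run any batched algorithm by both making each pull and averaging the two rewards at the end of the batch.
\end{remark}

\end{document}
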